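\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\Dt}{\Delta t}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bu}{{\bf u}}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\sD}{\mathsf D}
\newcommand{\sS}{\mathsf S}
\newcommand{\sW}{\mathsf W}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
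\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\out}{out}

\title{Linear State-Space Stacks or P-Hardness:\\ A Dichotomy for Undamped Analytic Oscillator Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oscillatory state-space models run in logarithmic parallel time because their oscillators are harmonic. We ask whether any other restoring force would do. We consider undamped networks $\by''=-F(\by)+\bu$ of fixed size, discretized by the symplectic Euler scheme. The force $F$ is real analytic, every oscillator has its own input, and on some open set the linearization is oscillatory and resolved by the timestep. We prove that such a network is, in polynomial coordinates, a stack of selective linear state-space layers, or else it simulates arbitrary Boolean circuits with polynomial overhead from inputs in a fixed finite alphabet. In the second case, prediction to constant accuracy is P-hard. It is PSPACE-hard if one input block is repeated a number of times given in binary. When $F$ is the gradient of a potential, the second case occurs for \emph{every} non-quadratic potential, both for the discretization and for the differential equation. In particular, predicting a single forced pendulum is P-hard, and unless $\mathrm P=\mathrm{NC}$, harmonic oscillators are the only parallelizable gradient networks of this kind. The simulation uses a number of digits polynomial in the width and the log-size of the circuit, so these results do not concern fixed machine precision.
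\end{abstract}

\section{Introduction}
State-space models \citep{s4,s5,mamba} owe much of their success to the fact that a linear recurrence can be solved in parallel over time. Oscillatory sequence models have followed the same path. They started from coupled nonlinear oscillators \citep{cornn}, continued with uncoupled nonlinear ones \citep{unicornn}, and arrived at the harmonic oscillators of the Linear Oscillatory State-Space model (LinOSS) of \citet{linoss}. The last step is the one that made a parallel scan possible.

It has remained unclear whether that step was necessary. Some nonlinear recurrent networks are known to be P-hard, and hence presumably sequential \citep{siegelmann,merrill}. Those networks are designed to imitate a machine. They say nothing about a given simple system such as a pendulum, and they leave room for large classes of nonlinear oscillators with fast parallel algorithms. The cost of the step has been equally unclear. LinOSS approximates every continuous causal operator, but that theorem puts no bound on the size of the model.

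In this article, we answer both questions for undamped analytic networks with additive forcing, up to standard conjectures of complexity theory. Under Assumption \ref{ass}, which says that the network oscillates somewhere, our contributions are:
\begin{itemize}
\item we prove that every such network is a stack of selective linear state-space layers in polynomial coordinates, or can be programmed through its input to evaluate any Boolean circuit (Theorem \ref{thm:main}).
\item we show that every non-quadratic potential falls in the second case, in any dimension and however weak the nonlinearity (Theorem \ref{thm:pot}). The same holds without discretization (Theorem \ref{thm:ode}).
\item we deduce that in the second case prediction is P-hard, and long-horizon forecasting under a repeated input block is PSPACE-hard (Corollary \ref{cor:hard}).
\item we conclude that, unless P is contained in nonuniform NC, a gradient network can be predicted by circuits of polynomial size and polylogarithmic depth if and only if it is harmonic (Corollary \ref{cor:iff}).
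\end{itemize}

\section{The oscillator networks}
We study the forced second-order system
\begin{equation}\label{eq:ode}
\by''(t)=-F(\by(t))+\bu(t),\qquad \by(0)=\by'(0)=0,
\end{equation}
with hidden state $\by(t)\in\R^m$, input $\bu(t)\in\R^m$, and a real analytic force $F:\R^m\to\R^m$. The network is fixed, and complexity is measured in the length of the input. We speak of a \emph{gradient network} if $F=\nabla U$. It is \emph{harmonic} if $U$ is a polynomial of degree at most two.

\subsection{Motivation and background}
A diagonal linear force gives a LinOSS layer, with its input matrix absorbed into $\bu$. For $m=1$, the forces $\sin y$ and $y+y^3$ give the pendulum and the Duffing oscillator. A general $F$ can couple the oscillators in a feedforward manner, as the layers of a deep model do, or through feedback loops. One family thus contains both the architectures known to be parallelizable and the natural candidates for improving on them.

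\subsection{Comparison with related work}
The closest result in sequence modeling is due to \citet{merrill}. They place linear recurrent networks in NC and, following \citet{siegelmann}, construct a ReLU network that is P-complete at polynomial precision. Other systems built to compute include the generalized shifts of \citet{moore}, the polynomial differential equations of \citet{bgp}, and the potential wells of \citet{tao}. \citet{koiran} obtain universal analytic maps in low dimension, with exponential slowdown. These are existence results, in which the system is chosen by the author of the proof. Here the system is given, and only its input is chosen. On the algorithmic side, parallel Newton methods evaluate many nonlinear recurrences quickly \citep{deer}, with guarantees tied to their Lyapunov exponents \citep{gonzalez}. Our hardness results apply to every algorithm.

Our proofs use several earlier ideas. Storing two stacks in the digits of two coordinates is Moore's encoding. That one nonlinear operation generates all polynomial ones through commutators is the mechanism of \citet{lloyd} for quantum oscillators, and balanced commutators come from the Solovay--Kitaev theorem \citep{dawson}. Rescaling small pieces of phase space to obtain polynomial shears is central to the universal symplectic dynamics of \citet{turaev} and \citet{gelfreich}. Those dynamical results are qualitative, whereas we need exponential accuracy in polynomial time for every anharmonic force. Approximating by degenerations of polynomial order is familiar from width-two branching programs \citep{biz}. Finally, our classification relies on semigroup arguments from control theory \citep{js} and on Cartan's theory of prolongations \citep{cartan,kn,ms}.

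\subsection{Discretization}
For a timestep $\Dt>0$ we use the symplectic Euler scheme underlying LinOSS-IMEX,
\begin{equation}\label{eq:imex}
\bz_n=\bz_{n-1}+\Dt\,(-F(\by_{n-1})+\bu_n),\qquad \by_n=\by_{n-1}+\Dt\,\bz_n,\qquad \by_0=\bz_0=0 .
\end{equation}
With $g(\by)=2\by-\Dt^2F(\by)$ and $\by_{-1}=0$, this reads
\begin{equation}\label{eq:two}
\by_n=g(\by_{n-1})-\by_{n-2}+\Dt^2\bu_n .
\end{equation}

\begin{assumption}\label{ass}
There is an open ball $\Omega\subset\R^m$ such that, for all $a\in\Omega$, the matrix $\Dt^2DF(a)$ is diagonalizable with real eigenvalues in $(0,2)$.
\end{assumption}

The assumption holds if $\Dt^2DF$ has $m$ distinct eigenvalues in $(0,2)$ at one point. For a gradient network they need not be distinct. In particular, it holds for the pendulum and the Duffing oscillator with $\Dt\le1$.

\subsection{Parallel scans and programmable networks}
We now define the two sides of the dichotomy.

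\begin{definition}
The network \eqref{eq:imex} is a \emph{state-space stack} if there are linear coordinates $\by=(\by^1,\dots,\by^L)$, with $\by^l\in\R^{d_l}$, and polynomial bijections $\kappa_l$ of $\R^{2d_l}$ with polynomial inverses, such that for every input the states $\bx^l_n=\kappa_l(\by_n^l,\by_{n-1}^l)$ satisfy
\[
\bx^l_n={\bf M}_l(\by^1_{n-1},\dots,\by^{l-1}_{n-1},\bu_n)\,\bx^l_{n-1}+{\bf b}_l(\by^1_{n-1},\dots,\by^{l-1}_{n-1},\bu_n),
\]
with analytic matrix-valued ${\bf M}_l$ and vector-valued ${\bf b}_l$.
\end{definition}

Each layer is linear in its own state, with coefficients selected by the input and the lower layers. The trajectory is therefore obtained exactly from $L\le m$ associative scans \citep{blelloch} and pointwise operations.

A \emph{gate} on $s\ge3$ wires is a map of $\{0,1\}^s$ that applies, to three consecutive bits, a permutation of $\{0,1\}^3$ fixing $000$. NC denotes uniform Boolean circuits of polynomial size and polylogarithmic depth.

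\begin{definition}\label{def:prog}
The network is \emph{programmable} if there are a finite set $\Sigma\subset\R^m$, an affine readout $\out(\by,\bz)$, and a constant $c$ with the following property. For each $s\ge3$ there are input sequences $\bu_{\rm start}$, $\bu_{\rm end}$, and $\bu_\pi$ for each gate $\pi$ on $s$ wires. They have entries in $\Sigma$ and length at most $s^c$, and are computable in NC from $\pi$ and unary $s$. For any gates $\pi_1,\dots,\pi_t$ with $t\le2^s$, the state reached on the input
\[
\bu_{\rm start}\,\bu_{\pi_1}\cdots\bu_{\pi_t}\,\bu_{\rm end}
\]
has $\out\ge1$ if the first bit of $\pi_t\circ\dots\circ\pi_1(10\cdots0)$ is $1$, and $\out\le-1$ otherwise. The network is \emph{robustly programmable} if this remains true when the state is perturbed by at most $2^{-s^c}$ after every step.
\end{definition}

The set $\Sigma$ plays the role of a token embedding. Like the readout and its margin, it does not depend on the circuit. Algorithms handle only the names of the tokens, so no computability assumption on $F$ is needed.

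\section{Theoretical insights}
\subsection{Stacks of linear layers or universal computation}
Our main result says that there is no third kind of network.

\begin{theorem}\label{thm:main}
Let $F$ be real analytic and satisfy Assumption \ref{ass}. Then the network \eqref{eq:imex} is a state-space stack or is programmable.
\end{theorem}

The proof occupies Appendices \ref{app:alg} and \ref{app:sim}. We first cut the network into irreducible blocks. The input can steer a block along any reference path, and each path acts on small deviations from it. For a nonlinear block, the linear parts of these actions fill a whole symplectic or special linear group. Their quadratic parts are then either completely free or determined by the linear parts. If they are determined, they define a nilpotent algebra whose exponential map linearizes the block. If they are free, we obtain a quadratic shear. Commutators and rescaling turn it into polynomial shears of high degree, which read and rewrite the digits of the deviation.

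\subsection{Harmonic oscillators among gradient networks}
For forces that come from a potential, the answer is simpler.

\begin{theorem}\label{thm:pot}
Let $F=\nabla U$ be real analytic and satisfy Assumption \ref{ass}. If the network \eqref{eq:imex} is not harmonic, then it is robustly programmable.
\end{theorem}

This is not an effect of the discretization. For the differential equation, we read Definition \ref{def:prog} with $\bz=\by'$ and with $\Sigma$ a finite set of smooth pulses of finite duration.

\begin{theorem}\label{thm:ode}
Let $U$ be real analytic, with positive definite Hessian at some point, and not a polynomial of degree at most two. Then the system \eqref{eq:ode} with $F=\nabla U$ is programmable.
\end{theorem}

Both theorems are proved in Appendix \ref{app:pot}.

\subsection{Prediction and long-horizon forecasting}
We next translate programmability into complexity bounds. In both problems below, $|\out|\ge1$ is promised.

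\begin{corollary}\label{cor:hard}
For a programmable network, deciding the sign of $\out$ after a given input over $\Sigma$ is P-hard under NC reductions. Deciding it after an input ${\bf p}\,{\bf v}^T{\bf q}$, given the three sequences and the repetition count $T$ in binary, is PSPACE-hard under polynomial-time Turing reductions.
\end{corollary}
\begin{proof}
Swaps, controlled-NOT gates and Toffoli gates fix the zero word. The first wire starts at $1$, so it can control a NOT. Hence a NOT, controlled-NOT or Toffoli gate on any of the other wires is a product of $O(s)$ gates.

Given a Boolean circuit and its input, compute each of its gates into a fresh zero wire, and finally swap the output to the first wire. Add idle wires until $t\le2^s$. This is an NC reduction from the circuit value problem, which is P-complete \citep{ladner}.

Computing the $T$-th iterate of a given reversible circuit on a given word, with $T$ in binary, is PSPACE-hard under polynomial-time Turing reductions \citep{eppstein}. Let $\bf p$ load the word, let $\bf v$ apply the circuit once, and let $\bf q$ move a chosen bit to the first wire and read it. The condition $t\le2^s$ holds with $s$ polynomial in the circuit size and $\log T$.
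\end{proof}

We also state the result for numerical inputs. The \emph{prediction problem with bound $R$} receives $\bu_1,\dots,\bu_N$, with $N$ binary digits after the point, and the promise that $|\bu_n|,|\by_n|\le R$ for all $n$. It asks for $(\by_N,\bz_N)$ up to an error of $1/R$.

\begin{corollary}\label{cor:iff}
Suppose that P is not contained in nonuniform NC. Let $F=\nabla U$ be real analytic and satisfy Assumption \ref{ass}. Then the prediction problem for \eqref{eq:imex} has Boolean circuits of size $N^{O(1)}$ and depth $(\log N)^{O(1)}$ for every fixed $R$ if and only if the network is harmonic.
\end{corollary}

The proof is in Appendix \ref{app:pot}. A deep state-space model of polynomial width, polynomial precision and polylogarithmic depth is such a circuit, provided its pointwise operations are. Under the stated conjecture, the universal approximation property of LinOSS therefore cannot be made efficient in this sense, even when the target is one pendulum and the accuracy is constant.

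\begin{remark}[Feedforward structure is not the only way to be a stack]
The polynomial coordinates in Theorem \ref{thm:main} cannot be omitted. Appendix \ref{app:exotic} gives five oscillators with a quadratic, non-gradient force that admit no feedforward splitting in linear coordinates, and yet form a single selective linear layer in polynomial coordinates.
\end{remark}

\begin{remark}[UnICORNN]
In a neuron of \citet{unicornn}, the input $v_n$ enters inside the activation, and the acceleration is $-\tanh(wy_{n-1}+v_n+b)-\alpha y_{n-1}$. Let $r_n$ solve \eqref{eq:imex} with force $\alpha r$ and input $u_n$, and put $v_n=wr_{n-1}$. Then $y+r$ solves \eqref{eq:imex} with $F(y)=\tanh(wy+b)+\alpha y$. If $w\ne0$ and this $F$ satisfies Assumption \ref{ass}, evaluating one such neuron is thus, up to one linear scan, at least as hard as evaluating a programmable network.
\end{remark}

\begin{remark}[Precision]
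The simulation stores $s$ bits in the state and tolerates errors of size $2^{-s^{O(1)}}$ over as many as $2^s$ gates. Some growth of the precision is unavoidable, since a fixed network in fixed finite precision is a finite automaton.
\end{remark}

\section{Conclusion}
We have shown that an undamped analytic oscillator network satisfying Assumption \ref{ass} is a stack of selective linear layers or is P-hard to predict, and that every anharmonic gradient network in this class is P-hard. Within this class, and unless $\mathrm P=\mathrm{NC}$, stacking linear recurrences is the only route to polylogarithmic parallel time on all inputs. The bounds are worst-case statements. Our proofs use both volume preservation and a separate input for every oscillator. They do not cover damped networks, the dissipative implicit discretization, or networks with fewer inputs than oscillators.

\begin{thebibliography}{99}\small
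\bibitem[Blelloch(1990)]{blelloch} G. E. Blelloch. Prefix sums and their applications. Technical report, Carnegie Mellon University, 1990.
\bibitem[Bournez et al.(2017)]{bgp} O. Bournez, D. S. Gra\c{c}a, and A. Pouly. Polynomial time corresponds to solutions of polynomial ordinary differential equations of polynomial length. \emph{J. ACM}, 64, 2017.
\bibitem[Bringmann et al.(2018)]{biz} K. Bringmann, C. Ikenmeyer, and J. Zuiddam. On algebraic branching programs of small width. \emph{J. ACM}, 65, 2018.
\bibitem[Cartan(1909)]{cartan} \'E. Cartan. Les groupes de transformations continus, infinis, simples. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 26, 1909.
\bibitem[Dawson \& Nielsen(2006)]{dawson} C. M. Dawson and M. A. Nielsen. The Solovay--Kitaev algorithm. \emph{Quantum Inf. Comput.}, 6, 2006.
\bibitem[Eppstein(2023)]{eppstein} D. Eppstein. The complexity of iterated reversible computation. \emph{TheoretiCS}, 2, 2023.
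\bibitem[Gelfreich \& Turaev(2010)]{gelfreich} V. Gelfreich and D. Turaev. Universal dynamics in a neighborhood of a generic elliptic periodic point. \emph{Regul. Chaotic Dyn.}, 15, 2010.
\bibitem[Gonzalez et al.(2025)]{gonzalez} X. Gonzalez et al. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.
\bibitem[Gu \& Dao(2023)]{mamba} A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.
\bibitem[Gu et al.(2021)]{s4} A. Gu, K. Goel, and C. R\'e. Efficiently modeling long sequences with structured state spaces. arXiv:2111.00396, 2021.
\bibitem[Jurdjevic \& Sussmann(1972)]{js} V. Jurdjevic and H. J. Sussmann. Control systems on Lie groups. \emph{J. Differential Equations}, 12, 1972.
\bibitem[Kobayashi \& Nagano(1965)]{kn} S. Kobayashi and T. Nagano. On filtered Lie algebras and geometric structures II, III. \emph{J. Math. Mech.}, 14, 1965.
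\bibitem[Koiran \& Moore(1999)]{koiran} P. Koiran and C. Moore. Closed-form analytic maps in one and two dimensions can simulate universal Turing machines. \emph{Theoret. Comput. Sci.}, 210, 1999.
\bibitem[Ladner(1975)]{ladner} R. E. Ladner. The circuit value problem is log space complete for P. \emph{SIGACT News}, 7, 1975.
\bibitem[Lim et al.(2024)]{deer} Y. H. Lim, Q. Zhu, J. Selfridge, and M. F. Kasim. Parallelizing non-linear sequential models over the sequence length. In \emph{ICLR}, 2024.
\bibitem[Lloyd \& Braunstein(1999)]{lloyd} S. Lloyd and S. L. Braunstein. Quantum computation over continuous variables. \emph{Phys. Rev. Lett.}, 82, 1999.
\bibitem[Merkulov \& Schwachh\"ofer(1999)]{ms} S. Merkulov and L. Schwachh\"ofer. Classification of irreducible holonomies of torsion-free affine connections. \emph{Ann. of Math.}, 150, 1999.
\bibitem[Merrill et al.(2026)]{merrill} W. Merrill, H. Jiang, Y. Li, A. Lin, and A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.
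\bibitem[Moore(1990)]{moore} C. Moore. Unpredictability and undecidability in dynamical systems. \emph{Phys. Rev. Lett.}, 64, 1990.
\bibitem[Rusch \& Mishra(2021a)]{cornn} T. K. Rusch and S. Mishra. Coupled oscillatory recurrent neural network (coRNN). In \emph{ICLR}, 2021.
\bibitem[Rusch \& Mishra(2021b)]{unicornn} T. K. Rusch and S. Mishra. UnICORNN: A recurrent model for learning very long time dependencies. In \emph{ICML}, 2021.
\bibitem[Rusch \& Rus(2025)]{linoss} T. K. Rusch and D. Rus. Oscillatory state-space models. In \emph{ICLR}, 2025. arXiv:2410.03943.
\bibitem[Siegelmann \& Sontag(1995)]{siegelmann} H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. \emph{J. Comput. System Sci.}, 50, 1995.
\bibitem[Smith et al.(2023)]{s5} J. T. H. Smith, A. Warrington, and S. Linderman. Simplified state space layers for sequence modeling. In \emph{ICLR}, 2023.
\bibitem[Tao(2017)]{tao} T. Tao. On the universality of potential well dynamics. \emph{Dyn. Partial Differ. Equ.}, 14, 2017.
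\bibitem[Turaev(2003)]{turaev} D. Turaev. Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps. \emph{Nonlinearity}, 16, 2003.
\bibitem[Weyl(1939)]{weyl} H. Weyl. \emph{The Classical Groups}. Princeton University Press, 1939.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\bf Supplementary Material}\end{center}

\section{The algebraic alternative}\label{app:alg}
For a Lie algebra $\fg$ of linear maps of $V$, let $\fg^{(1)}$ be the space of homogeneous quadratic maps $q:V\to V$ with $Dq(w)\in\fg$ for all $w$. We identify a quadratic map with its symmetric bilinear map, so that $q(w)=q(w,w)$. We use two classical theorems.
\begin{itemize}
\item[(C)] If a complex Lie algebra $\fh\subset\mathfrak{sl}(W)$ acts irreducibly on the finite-dimensional complex space $W$ and $\fh^{(1)}\ne0$, then $\fh=\mathfrak{sl}(W)$, or $\fh=\mathfrak{sp}(W,\omega)$ for a symplectic form $\omega$. The space $\fh^{(1)}$ then consists of the divergence-free, respectively Hamiltonian, quadratic vector fields, and is an irreducible representation. This is the traceless part of the classification of \citet{cartan} and \citet{kn}; see \citet[Table 5]{ms}.
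\item[(W)] Every $4$-linear form invariant under the real or complex group $\mathrm{Sp}(V,\omega)$ is a linear combination of the three products of two copies of $\omega$ \citep{weyl}.
\end{itemize}

\subsection{Blocks and reference paths}\label{app:blocks}
Choose a maximal chain of subspaces of $\R^m$ invariant under all $Dg(a)$, $a\in\Omega$. By analyticity they are invariant for all $a\in\R^m$. In adapted linear coordinates $\by=(\by^1,\dots,\by^L)$, the component $g^l$ depends only on $\by^1,\dots,\by^l$. Moreover, the matrices $\partial g^l/\partial\by^l(a)$, $a\in\Omega$, act irreducibly on $\R^{d_l}$.

Fix a block $l$, and put $E=\R^{d_l}$ and $V=E\oplus E$. For $a\in\R^m$ and $x\in E$, we write $a+x$ for addition in block $l$. Define
\[
T_a(x,x')=\big(g^l(a+x)-g^l(a)-x',\;x\big).
\]
Let $A_a$ and $Q_a$ be the first and second derivatives of $x\mapsto g^l(a+x)$ at $0$. For $w=(x,x')$,
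\[
T_a(w)=M_aw+\tfrac12(Q_a(x,x),0)+O(|w|^3),\qquad
M_a=\begin{bmatrix}A_a&-I\\I&0\end{bmatrix},\qquad
M_a^{-1}=\begin{bmatrix}0&I\\-I&A_a\end{bmatrix},
\]
and $DT_a(w)=M_{a+x}$.

These maps are realized by inputs. Let $\bar a$ be the center of $\Omega$, and take $a_0,\dots,a_{k+1}\in\Omega$ with $a_0=a_1=a_k=a_{k+1}=\bar a$. Apply
\begin{equation}\label{eq:input}
\bu_i=\Dt^{-2}\big(a_{i+1}-g(a_i)+a_{i-1}\big),\qquad i=1,\dots,k .
\end{equation}
Suppose the pair $(\by_n,\by_{n-1})$ initially agrees with $(\bar a,\bar a)$ in all blocks below $l$. By \eqref{eq:two}, those blocks follow the $a_i$ and return to $(\bar a,\bar a)$. The deviation $w\in V$ of block $l$ from $(\bar a,\bar a)$ is mapped by $T_{a_k}\circ\dots\circ T_{a_1}$. Higher blocks do not affect it.

If $Q_a=0$ on $\Omega$, then $g^l$ is affine in $\by^l$ everywhere, and the block is a linear layer with $\kappa_l=\id$. For the rest of this appendix we assume that $Q_a\neq0$ for some $a\in\Omega$. Parameters $a$ range over $\Omega$ unless stated otherwise.

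\subsection{Linear parts}
\begin{proposition}\label{prop:lin}
There is a field $\K\in\{\R,\C\}$ and a $\K$-vector space structure on $E$ for which the semigroup $\mathcal S$ generated by the $M_a$ equals $G=\mathrm{SL}_\K(V)$ or $G=\mathrm{Sp}_\K(V,\omega)$, for some symplectic form $\omega$.
\end{proposition}
\begin{proof}
\emph{Step 1: the field.} Let $\mathcal A$ be the unital real algebra generated by the $A_a$. It acts irreducibly, so its commutant $\K$ is a division algebra and $\mathcal A=\End_\K(E)$ is simple. Each $Q_a(v,\cdot)$ is a derivative of $A_a$ and so lies in $\mathcal A$. By symmetry, $Q_a$ is $\K$-linear in both arguments. Expanding $Q_a(\lambda v,\mu v')$ in the two possible orders gives $\lambda\mu=\mu\lambda$. Hence $\K$ is $\R$ or $\C$.

The real algebra generated by the $M_a$ contains $M_a+M_a^{-1}=\diag(A_a,A_a)$. It also contains $M_a-M_{a'}=\diag(B,0)$ for some $B\neq0$ in $\mathcal A$. As $\mathcal A$ is simple, it contains $\diag(I,0)$, and then all four blocks of $M_a$. So it equals $\End_\K(V)$, and the $M_a$ act irreducibly on $W=V\otimes_\K\C$.

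\emph{Step 2: the closure.} The matrix $A_a$ is diagonalizable with eigenvalues in $(0,2)$. Thus $M_a$ is diagonalizable on $W$ with eigenvalues of modulus one. Over $\K$ we have $\det M_a=1$ and $\tr M_a=\tr M_a^{-1}>0$. In particular, $M_a^{-1}$ is a limit of positive powers of $M_a$. Hence $G=\overline{\mathcal S}$ is a closed subgroup of $\mathrm{SL}_\K(V)$.

Let $G^\circ$ be its identity component, $\fg$ its Lie algebra, and $\fh$ the complex span of $\fg$ in $\End(W)$. Since $\Omega$ is connected, $M_{\bar a}^{-1}M_a\in G^\circ$. Differentiating in a direction $v\in E$ gives
\begin{equation}\label{eq:der}
M_a^{-1}\partial_vM_a=\begin{bmatrix}0&0\\-Q_a(v,\cdot)&0\end{bmatrix}\in\fg .
\end{equation}
So $(x,x')\mapsto(0,Q_a(x,x))$ belongs to $\fh^{(1)}$, and $\fh^{(1)}\ne0$.

\emph{Step 3: $\fh$ is irreducible.} The sum of the minimal $\fh$-submodules of $W$ is $G$-invariant. Hence $W$ is completely reducible under $\fh$, and it suffices to show that the commutant of $\fh$ consists of scalars. Conjugation by $M_{\bar a}$ acts diagonalizably on this commutant. Let $C$ be an eigenvector with eigenvalue $\zeta$. As $C$ commutes with $G^\circ$, we get $M_aC=\zeta CM_a$ for all $a$. The kernel of $C$ is then $G$-invariant, so $C$ is invertible. Taking traces gives $\zeta=1$, and Schur's lemma shows that $C$ is scalar.

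\emph{Step 4: identifying $G$.} By (C), $\fh$ is $\mathfrak{sl}(W)$ or $\mathfrak{sp}(W,\omega)$, and in particular simple. If $\K=\R$, then $\fg=\fh\cap\End_\R(V)$. In the symplectic case the line of invariant forms is stable under complex conjugation, so $\omega$ can be taken real. If $\K=\C$, then $\fg\cap i\fg$ is an ideal of $\fh$. It is nonzero because \eqref{eq:der} is $\C$-linear in $v$, and so $\fg=\fh$.

Thus $G^\circ$ is $\mathrm{SL}_\K(V)$ or $\mathrm{Sp}_\K(V,\omega)$. In the second case $M_a$ normalizes $G^\circ$ and so multiplies $\omega$ by a scalar $c$. Then $M_a$ is conjugate to $c\,(M_a^{-1})^\top$, and traces give $c=1$. In both cases $G=G^\circ$.

\emph{Step 5: $\mathcal S=G$.} Consider the maps $\Psi(a_1,\dots,a_k)=M_{a_1}\cdots M_{a_k}$. Over all $k$ and all points, maximize the dimension of the image $\mathfrak r\subset\fg$ of $d\Psi\,\Psi^{-1}$. Fix a nonzero $Y=(\partial_vM_a)M_a^{-1}$. Appending on the right the factors of any $h\in\mathcal S$, followed by $M_a$, gives an image containing $\mathfrak r$ and $(\Psi h)Y(\Psi h)^{-1}$. By maximality this element lies in $\mathfrak r$. By density, $\mathfrak r$ contains all $G$-conjugates of $Y$. They span a nonzero ideal of the simple real Lie algebra $\fg$, so $\mathfrak r=\fg$.

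Therefore $\mathcal S$ contains a nonempty open subset $O$ of $G$. For any $h\in G$, the open set $hO^{-1}$ meets the dense set $\mathcal S$. Hence $h\in\mathcal SO\subset\mathcal S$.
\end{proof}

In either case $G$ contains $-I$, and also some $\mathrm{Sp}_\K(V,\omega)$, since $\dim_\K V$ is even.

\subsection{Quadratic parts}
The $2$-jet of a map fixing $0$ is its Taylor polynomial of degree two at $0$. Let $J$ be the semigroup of $2$-jets of compositions of the $T_a$. Fix $\nu=-\id+\Gamma\in J$, with $\Gamma$ quadratic.

\begin{proposition}\label{prop:jets}
$J$ is a group, $\Gamma$ is $\K$-bilinear, and one of the following holds.
\begin{itemize}
\item[(a)] $J$ contains $h\circ(\id+q)$ for all $h\in G$ and $q\in\fg^{(1)}$.
\item[(b)] $\nu$ commutes with $J$. Equivalently, for all $a\in\Omega$,
\begin{equation}\label{eq:flat}
D^2T_a(0)(v,v')=\Gamma(M_av,M_av')-M_a\Gamma(v,v').
\end{equation}
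\end{itemize}
\end{proposition}
\begin{proof}
A composition of the $T_a$ has its Jacobian in $G$ at all points near $0$. Its jet therefore has the form $h\circ(\id+q)$ with $h\in G$ and $q\in\fg^{(1)}$. Such a $q$ is $\K$-linear in one argument, and hence in both.

Let $\mathcal Q=\{q:\id+q\in J\}$. It is closed under addition. On jets, $\nu^2=\id$ and $\nu(\id+q)\nu=\id-q$, so $\mathcal Q$ is an additive group. By Proposition \ref{prop:lin}, any element of $J$ can be multiplied by another one to land in $\id+\mathcal Q$. Thus $J$ is a group. Conjugation shows that $\mathcal Q$ is invariant under the action $h\cdot q=h\circ q\circ h^{-1}$ of $G$.

Suppose $0\ne q\in\mathcal Q$. The real span of the vectors $Y\cdot(h\cdot q)$, with $Y\in\fg$ and $h\in G$, is a $G$-invariant $\K$-subspace of $\fg^{(1)}$. It is nonzero, because $G$ is connected and $(-I)\cdot q=-q$. By (C) it is all of $\fg^{(1)}$. Choose a real basis $Y_i\cdot q_i$ with $q_i\in\mathcal Q$. The map $(t_i)\mapsto\sum_i(e^{t_iY_i}\cdot q_i-q_i)$ takes values in $\mathcal Q$ and is a local diffeomorphism at $0$. So $\mathcal Q$ is an open subgroup of $\fg^{(1)}$ and equals it. This is (a).

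If $\mathcal Q=0$, a jet in $J$ is determined by its linear part, and so $\nu$ is central. Comparing the quadratic terms of $\nu T_a$ and $T_a\nu$ gives \eqref{eq:flat}.
\end{proof}

\begin{proposition}\label{prop:flat}
In case (b), block $l$ is a selective linear layer in polynomial coordinates.
\end{proposition}
\begin{proof}
By analyticity, \eqref{eq:flat} holds for all $a\in\R^m$. Write $vv'=\Gamma(v,v')$, a commutative product on $V$. For $T=T_a$ and $P=DT(w)$, we then have at every point $w$
\begin{equation}\label{eq:flat2}
D^2T(w)(v,v')=(Pv)(Pv')-P(vv').
\end{equation}

\emph{The product is associative.} Differentiate \eqref{eq:flat2} in a direction $v''$ and substitute \eqref{eq:flat2} in the result. This shows that $D^3T(v,v',v'')$ equals $P((vv')v'')-((Pv)(Pv'))(Pv'')$ plus an expression symmetric in the three vectors. Since $D^3T$ is symmetric, the trilinear map
\[
\mathcal R(v,v')v''=v(v'v'')-v'(vv'')
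\]
is equivariant under every $P$, and hence under $G$. It is skew in $v,v'$. By (W),
\[
\mathcal R(v,v')v''=c_1\,\omega(v,v')v''+c_2\big(\omega(v,v'')v'-\omega(v',v'')v\big).
\]
Let $d=\dim_\K V$. The operator $\mathcal R(v,v')$ is a commutator, so its trace vanishes and $dc_1+2c_2=0$. If $d=2$, the two terms are proportional and we may take $c_2=0$. If $d>2$, the vanishing of the cyclic sum of $\mathcal R$ gives $c_1=2c_2$. In both cases $\mathcal R=0$, which together with commutativity is associativity.

\emph{The product is nilpotent.} Let $\Gamma_v$ denote multiplication by $v$. Differentiating $\det DT_a=1$ and using \eqref{eq:flat} gives $\tr\Gamma_{M_av}=\tr\Gamma_v$. As $-I\in G$, all $\Gamma_v$ are traceless. So are their powers $\Gamma_v^k=\Gamma_{v^k}$. Hence $v^{d+1}=0$ for all $v$.

\emph{Linearization.} Adjoin a unit and set $\kappa(w)=1-e^{-w}$. This is a polynomial bijection of $V$, with polynomial inverse $w\mapsto-\log(1-w)$. The derivative of $\kappa T\kappa^{-1}$ at $\kappa(w)$ is $v\mapsto e^{-T(w)}P(e^wv)$. Its derivative with respect to $w$ in a direction $v'$ is
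\[
e^{-T(w)}\big[-(Pv')\,P(e^wv)+D^2T(w)(v',e^wv)+P(v'e^wv)\big],
\]
which vanishes by \eqref{eq:flat2}. So $\kappa T_a\kappa^{-1}$ is affine. Translations become affine too, because $\kappa(w+b)=\kappa(b)+e^{-b}\kappa(w)$. Finally, by \eqref{eq:two},
\[
(\by^l_n,\by^l_{n-1})=T_a(\by^l_{n-1},\by^l_{n-2})+(g^l(a)+\Dt^2\bu^l_n,\,0),\qquad a=(\by^1_{n-1},\dots,\by^{l-1}_{n-1},0,\dots,0).
\]
This step is affine in the coordinate $\kappa$, with coefficients analytic in $a$ and $\bu_n$.
\end{proof}

If no block is in case (a), the network is therefore a state-space stack. To prove Theorem \ref{thm:main}, it remains to show that one block in case (a) makes the network programmable.

\section{Simulating circuits}\label{app:sim}
Assume case (a). Split $V=\K^2\oplus V'$ into a symplectic plane and its $\omega$-complement. In this appendix we write $w=(x,p,w')$ accordingly, with norm $\max(|x|,|p|,|w'|)$. The following maps, extended by the identity on $V'$, and their inverses are called \emph{letters}:
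\[
\sD(x,p)=(2x,p/2),\quad \mathsf H(x,p)=(x+p,p),\quad \mathsf R(x,p)=(p,-x),\quad \sS(x,p)=(x,p+x^2).
\]
Every letter $h$ lies in $J$. Since $J$ is a group, $h$ is the jet of a composition that starts and ends with $T_{\bar a}$. By \eqref{eq:input}, a fixed input sequence therefore acts on the deviation as a map
\begin{equation}\label{eq:hat}
\widehat h(w)=h(w)+O(|w|^3),
\end{equation}
and these sequences can be concatenated freely. Also, by \eqref{eq:two}, any state can be reached from rest in two steps. We use nothing else about the network.

For later use, we allow an extra error $O(\delta)$ in \eqref{eq:hat} and in the two initial steps. For Theorem \ref{thm:main}, take $\delta=0$. Constants depend only on the network and the fixed input sequences. A \emph{word} is a composition of letters. Its \emph{height} at $w$ is the largest norm of the successive images of $w$, including $w$ itself.

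\subsection{Polynomial shears from quadratic ones}
\begin{lemma}\label{lem:compile}
Let $f(x)=\sum_{k=2}^nc_kx^k$ have rational coefficients of at most $n$ bits. One can compute in NC a word of length $n^{O(1)}$ that, at each $w\in\C^2$ with $|w|\le32$, has height $2^{n^{O(1)}}$ and is within $2^{-n}$ of $(x,p+f(x))$.
\end{lemma}
\begin{proof}
\emph{Step 1: quadratic shears.} Put $\sS_c(x,p)=(x,p+cx^2)$. Then $\sD^{-i}\sS\sD^i=\sS_{8^i}$ for $i\in\mathbb Z$, and $\sS_c\sS_{c'}=\sS_{c+c'}$. Let $c$ be dyadic, with at most $b$ binary digits on either side of the point. Its expansion in base $8$ writes $\sS_c$ as a word of length $O(b^2)$ and height $2^{O(b)}(1+|w|)^2$.

\emph{Step 2: leading terms.} Suppose $\Phi=\id+v+\cdots$ and $\Psi=\id+v'+\cdots$, where $v,v'$ are homogeneous of degree at least two and the dots stand for higher degrees. Taylor expansion gives the commutator formula
\[
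\Psi\Phi\Psi^{-1}\Phi^{-1}=\id+[v,v']+\cdots,\qquad [v,v']=(Dv')v-(Dv)v' .
\]
Let $X_H=(\partial_pH,-\partial_xH)$ and $v_k=X_{x^{k+1}p}=(x^{k+1},-(k+1)x^kp)$. Direct computation gives
\begin{equation}\label{eq:br}
[(0,x^2),X_{xp^2}]=2v_2,\qquad [v_i,v_{i'}]=(i'-i)v_{i+i'},\qquad [v_k,(0,x^2)]=(k+3)(0,x^{k+2}).
\end{equation}
For $\xi\in\{x,p,x+p,x-p\}$, the maps $\id\pm X_{\xi^3/3}$ are $\sS^{\mp1}$ or its conjugates by linear letters. Moreover,
\[
6x^2p=(x+p)^3-(x-p)^3-2p^3,\qquad 6xp^2=(x+p)^3+(x-p)^3-2x^3 .
\]
Products of four such maps thus give $\Lambda_1=\id+2v_1+\cdots$ and $\id+2X_{xp^2}+\cdots$. One commutator then gives $\Lambda_2=\id+4v_2+\cdots$.

For $k\ge3$, let $\Lambda_k$ be the commutator of $\Lambda_i$ and $\Lambda_{k-i}$, where $i=\lfloor(k-1)/2\rfloor$. Since $i<k-i\le k/2+1$, the recursion has depth at most $\log_2k+1$. By \eqref{eq:br}, the leading term of $\Lambda_k$ is a nonzero integer multiple of $v_k$. The commutator of $\Lambda_{k-2}$ and $\sS_c$ is therefore
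\[
\Theta(w)=w+c\,m_k\,(0,x^k)+O(|w|^{k+1}),\qquad k\ge3,
\]
where $m_k\ne0$ is an integer of $O(k)$ bits. It is a product of $O(k^2)$ factors, each of which is $\sS_{\pm c}$, $\sS_{\pm1}$, or a conjugate of $\sS_{\pm1}$ by a linear letter.

Each factor moves $w$ by at most $O(1+|c|)|w|^2$. Let $r_0=1/(Ck^2(1+|c|))$ with $C$ large. Then all partial products map the complex ball of radius $r_0$ into the ball of radius $2r_0$. By Cauchy's estimates, the remainder of $\Theta$ is at most $4r_0^{-k}|w|^{k+1}$ for $|w|\le r_0/2$.

\emph{Step 3: removing the remainder.} For an integer $\mu\ge1$, put $\rho=2^{-\mu(k+1)}$ and $i=\mu(k-1)$. The map $\Theta^\rho(w)=\rho^{-1}\Theta(\rho w)$ is again a word, since it arises by replacing each $\sS_{c'}$ in the product by $\sS_{\rho c'}$. We have $2^{i(k+1)}\rho^{k-1}=1$ and $2^i\rho=4^{-\mu}$. Hence, if $4^{-\mu}|w|\le r_0/2$,
\begin{equation}\label{eq:mono}
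\big|\sD^{-i}\Theta^\rho\sD^i(w)-(x,\,p+c\,m_kx^k)\big|\le2^i\rho^{-1}\cdot4r_0^{-k}(4^{-\mu}|w|)^{k+1}=4^{1-\mu}r_0^{-k}|w|^{k+1}.
\end{equation}
Between the factors of $\Theta^\rho$, the point has norm at most $2r_0/\rho$.

\emph{Step 4: summing monomials.} Compose the words \eqref{eq:mono} for $k=3,\dots,n$, using $\sS_c$ and $m_2=1$ for $k=2$. The exact shears $(x,p+c_kx^k)$ preserve $x$, keep $|p|\le2^{O(n)}$, and are $2^{O(n)}$-Lipschitz where $|x|\le33$. It thus suffices to approximate each of them within $2^{-Cn^2}$ on a ball of radius $2^{O(n)}$. This is achieved by a dyadic $c$ with $|cm_k-c_k|\le2^{-C'n^2}$ and by $\mu=C'n^2$, for $C'$ large.

The bounds on length and height follow from Steps 1 and 3. The construction consists of a recursion of logarithmic depth and of arithmetic on integers of polynomial length, so it is in NC.
\end{proof}

\subsection{Gates as words}
For a bit string $b$, put $[b]=\sum_ib_i4^{-i}\in[0,\frac13)$, and let $\langle b\rangle=([b],0,0)\in V$.

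\begin{lemma}\label{lem:gate}
There is a constant $r\in(0,1)$ with the following property. For each gate $\pi$ on $s$ wires and each $n\ge s$, one can compute in NC a word $\sW_\pi$ of length $n^{O(1)}$ such that
\[
\big|\sW_\pi(\langle b\rangle+e)-(\langle\pi b\rangle+e)\big|\le2^{-n}\qquad\text{for all } b\in\{0,1\}^s,\ e\in V,\ |e|\le r4^{-s}.
\]
The height of $\sW_\pi$ at these points is $2^{n^{O(1)}}$.
\end{lemma}
\begin{proof}
Let $k\in\{1,3\}$, and let $\varpi$ be a permutation of $\{0,1\}^k$ fixing the zero string. For $\sigma\in\{0,1\}^k$, define step functions by
\[
f_1=4^k[\varpi\sigma]\ \text{ on }\ [\sigma]+[0,4^{-k}/3],\qquad f_2=-[\sigma]\ \text{ on }\ 4^k[\varpi\sigma]+[0,1/3].
\]
Each is defined on disjoint closed intervals in $[0,22]$ and vanishes on the interval containing $0$. The \emph{move} $(k,\varpi)$ first adds $f_1(x)$ to $p$, then adds $f_2(p)$ to $x$, and then applies $\sD^{2k}$. It maps
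\[
([\sigma b],[b'])\longmapsto([b],[\varpi(\sigma)b']) .
\]
Suppose $\pi$ applies $\varpi$ to the bits $i,i+1,i+2$. Perform $i-1$ moves $(1,\id)$, the move $(3,\varpi)$, the inverse of $(3,\id)$, and $i-1$ inverses of $(1,\id)$. This takes $\langle b\rangle$ to $\langle\pi b\rangle$ using $O(s)$ shears. The accumulated exponent of $\sD$ stays in $[0,2s]$ and ends at $0$.

We now replace each of the finitely many step functions $f$ by a polynomial. Put $\tau(x)=(x/32)^2$. For a small constant $\theta>0$, choose a step function $\tilde f$ on $[0,1]$, with rational breakpoints and values, that equals $f(x_0)$ within distance $2\theta$ of $\tau(x_0)$ for every $x_0$ in the domain of $f$. The Bernstein polynomial
\[
f^{(d)}(x)=\sum_{i=0}^d\tilde f(i/d)\binom di\tau^i(1-\tau)^{d-i},\qquad\tau=\tau(x),
\]
is even and vanishes at $0$. Its coefficients have $O(d)$ bits.

Let $x\in\C$ with $|x-x_0|\le2r$, and put $\lambda=|\tau|+|1-\tau|$. If $r$ is a small enough constant, then $\lambda\le e^{\theta^2}$, and $|\tau|/\lambda$ is within $\theta$ of $\tau(x_0)$. Only indices with $|i/d-|\tau|/\lambda|\ge\theta$ contribute to $f^{(d)}(x)-f(x_0)$. Hoeffding's inequality for the binomial law with parameter $|\tau|/\lambda$ gives
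\[
|f^{(d)}(x)-f(x_0)|\le C\lambda^de^{-2\theta^2d}\le Ce^{-\theta^2d}.
\]

Apply Lemma \ref{lem:compile} to $\pm f^{(d)}$ with $d=O(n)$, conjugating by $\mathsf R$ for the shears that change $x$. Each step shear is then replaced by a word that, within distance $2r$ of the exact trajectory, differs from the required translation by at most $\eta=2^{-Cn}$. Translations preserve offsets from the exact trajectory. The powers of $\sD$ enlarge any offset by at most $4^s$, and their total product is the identity. By induction the offset stays below $r+O(s4^s\eta)\le2r$, and at the end it equals $e+O(s4^s\eta)$. Taking $C$ large proves the lemma.
\end{proof}

The offset $e$ passes through a gate without amplification. This is what allows exponentially many gates at polynomial precision.

\subsection{Words as inputs}
Let $\varepsilon=2^{-j}$ and $\delta\le\varepsilon^{10}$. For a word $\sW$, let $\widehat\sW$ be obtained by replacing each linear letter $h$ by $\widehat h$, and each $\sS^{\pm1}$ by $(\widehat{\sD^{-1}})^j\circ\widehat{\sS^{\pm1}}\circ\widehat\sD^j$. If $\sW$ has length $\ell$, then $\widehat\sW$ is realized by an input of length $O(j\ell)$.

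\begin{lemma}\label{lem:real}
There is a constant $C$ such that, if $\sW$ has height at most $Z-1$ at $w$ and $(CZ)^{\ell+6}\varepsilon\le1$, then
\[
|\varepsilon^{-3}\widehat\sW(\varepsilon^3w)-\sW(w)|\le(CZ)^{\ell+6}\varepsilon .
\]
\end{lemma}
\begin{proof}
Consider first one letter and a point with $|w|\le Z$. For a linear letter, the error before rescaling is $O(\varepsilon^9Z^3)$. For $\sS^{\pm1}$, we have the exact identity
\[
\sD^{-j}\sS^{\pm1}\sD^j(\varepsilon^3w)=\varepsilon^3\sS^{\pm1}(w).
\]
All intermediate points on the left have norm at most $2\varepsilon^2Z^2$. On the ball of radius $3\varepsilon^2Z^2$, each of these $2j+1$ letters is $2$-Lipschitz, and differs from its realization by $O(\varepsilon^6Z^6)$. The accumulated error is thus $O(4^j\varepsilon^6Z^6)=O(\varepsilon^4Z^6)$, which also keeps the actual points in that ball.

After rescaling, each letter is therefore realized with error $O(\varepsilon Z^6)$. Letters are $3Z$-Lipschitz on the ball of radius $Z$, and induction on $\ell$ finishes the proof.
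\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Take $n=C_1s$ in Lemma \ref{lem:gate}, with $C_1$ so large that
\[
(2^s+1)2^{1-n}\le\min(r4^{-s},1/100).
\]
Then choose $j=s^{O(1)}$ large enough that the error in Lemma \ref{lem:real} is at most $2^{-n}$ for all the words $\sW_\pi$. Let $\bu_\pi$ be the input realizing $\widehat{\sW_\pi}$.

\emph{Start.} Put $\psi=\widehat{\sD^{-1}}$ and $e_1=(1,0,0)$. Near $0$ we have $|\psi^{-1}(w)-\sD w|\le C_0|w|^3$. Let $B_k$ be the closed ball of radius $2C_08^{-k}$ around $2^{-k}e_1$. There is a constant $k_0$ such that, for $k\ge k_0$ and $w\in B_{k+1}$,
\[
|\psi^{-1}(w)-2^{-k}e_1|\le4C_08^{-k-1}+C_08^{-k}\le 2C_08^{-k}.
\]
The compact sets $\psi^{-(k-k_0)}(B_k)$ are therefore nested and have a common point $w_*$, which does not depend on $s$.

The input $\bu_{\rm start}$ first moves the network in two steps to $(\bar a,\bar a)$ with deviation $w_*$. It then applies $\psi$ exactly $3j+2-k_0$ times. Without perturbations, the deviation ends in $B_{3j+2}$. As $\psi$ is $3$-Lipschitz near $0$, perturbations contribute $O(27^j\delta)=O(\varepsilon^5)$. So the deviation is $\varepsilon^3(\langle10\cdots0\rangle+e)$ with $|e|=O(\varepsilon^2)\le2^{-n}$.

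\emph{Gates.} By Lemmas \ref{lem:gate} and \ref{lem:real}, each $\bu_\pi$ maps $\varepsilon^3(\langle b\rangle+e)$ to $\varepsilon^3(\langle\pi b\rangle+e')$ with $|e'-e|\le2^{1-n}$. By the choice of $n$, this can be repeated $2^s$ times. At the end the deviation is $w_0=\varepsilon^3(\langle b\rangle+e)$, where $b$ is the output of the circuit and $|e|\le1/100$.

\emph{End.} The input $\bu_{\rm end}$ applies $\widehat\sD$ exactly $3j-k_1$ times, for a constant $k_1$. Let $w_i$ be the successive deviations. Put $\rho_i=2^i\varepsilon^3$ and $\eta_i=|w_i-\sD^iw_0|/\rho_i$. As long as $\eta_i\le1/2$, we have $|w_i|\le\rho_i$. Then \eqref{eq:hat} and $\delta\le\rho_i^3$ give $\eta_{i+1}\le\eta_i+C\rho_i^2$. Hence $\eta_i\le C4^{-k_1}\le1/100$ throughout, if $k_1$ is large.

At the final time, $2^{k_1}x$ is thus within $1/50$ of $[b]$. Now $[b]\ge1/4$ if $b_1=1$, and $[b]\le1/12$ otherwise. So $\out=20(2^{k_1}\mathrm{Re}\,x-1/6)$ has the required margin, and it is a fixed affine function of the state.

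The set $\Sigma$ consists of the two initial inputs and the inputs that realize the eight letters. All sequences have length $s^{O(1)}$ and are computable in NC. The network is programmable. \qed

\section{Gradient networks}\label{app:pot}
If $F=\nabla U$, the Jacobians are symmetric. We can then choose the blocks mutually orthogonal, and they evolve independently. If the network is not harmonic, analyticity gives a block with $Q_a\ne0$ for some $a\in\Omega$. We must exclude case (b) for this block. Let $\mathcal B$ be the span of the differences $A_a-A_{a'}$.

\begin{lemma}\label{lem:sym}
Suppose the $A_a$ are symmetric. Let $\gamma:E\times E\to E$ be symmetric and bilinear, with $B\gamma=0$ and $\gamma(B\,\cdot,\cdot)=0$ for all $B\in\mathcal B$. Suppose that $Q_a(x,x)$ equals $\pm\gamma(A_a^2x,x)$ plus a fixed linear combination of
\[
\gamma(x,x),\quad A_a^2\gamma(x,x),\quad\gamma(A_ax,A_ax),\quad A_a\gamma(A_ax,x),\quad A_a\gamma(A_ax,A_ax).
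\]
Then $Q_a=0$ for all $a\in\Omega$.
\end{lemma}
\begin{proof}
Let $E'$ be the sum of the ranges of the $B\in\mathcal B$, and $E''$ their common kernel. By symmetry $E=E'\oplus E''$. We have $\gamma(E',\cdot)=0$. Since $Q_a(v,\cdot)\in\mathcal B$, we also have $Q_a(\cdot,E'')=0$.

Polarize the formula for $Q_a$ at $x\in E'$ and $v\in E''$, where $Q_a(x,v)=0$. The first two listed terms contribute zero, as does $\gamma(A_a^2v,x)$. The last three do not depend on $a$. Hence $\gamma(A_a^2x,v)=\gamma(A_{\bar a}A_ax,v)$ does not depend on $a$, that is, $\gamma(A_{\bar a}Bx,v)=0$ for $B\in\mathcal B$. The vectors $Bx$ span $E'$, and so $\gamma(A_aE',\cdot)=0$. Every term of the formula now vanishes for $x\in E'$. Thus $Q_a=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pot}}
Suppose (b) holds, and write $\Gamma=(\Gamma_1,\Gamma_2)$ as a quadratic map of $(x,x')$. The swap $\iota(x,x')=(x',x)$ reverses time, in the sense that $\iota T_a\iota=T_a^{-1}$. So $\iota\nu\iota$ also commutes with $J$. The difference $\Gamma-\iota\Gamma\iota$ is then a $G$-equivariant quadratic map, and it vanishes because $-I\in G$. Hence $\Gamma_2(x,x')=\Gamma_1(x',x)$. With $A=A_a$, equation \eqref{eq:flat} becomes
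\begin{equation}\label{eq:comp}
\begin{aligned}
\Gamma_1(x,Ax-x')&=\Gamma_1(x,x'),\\
\Gamma_1(Ax-x',x)-A\Gamma_1(x,x')+\Gamma_1(x',x)&=Q_a(x,x).
\end{aligned}
\end{equation}
Write $\Gamma_1(x,x')=\alpha(x,x)+\beta(x,x')+\gamma(x',x')$, with $\alpha,\gamma$ symmetric. The mixed terms of the first equation, and the second equation at $x=0$, give
\begin{equation}\label{eq:ab}
\beta(x,x')=-\gamma(Ax,x'),\qquad\alpha=\tfrac12A\gamma .
\end{equation}
Since $\alpha$ and $\beta$ do not depend on $a$, we get $\gamma(B\,\cdot,\cdot)=0$ and $B\gamma=0$ for $B\in\mathcal B$. The second equation at $x'=0$ gives
\begin{equation}\label{eq:Q}
Q_a(x,x)=\tfrac12A\gamma(Ax,Ax)-\gamma(A^2x,x)+2\gamma(x,x)-\tfrac12A^2\gamma(x,x).
\end{equation}
Lemma \ref{lem:sym} yields $Q_a=0$ for all $a$, a contradiction.

So the block is in case (a). It is independent of the other blocks. Perturbations of size $\delta$ per step therefore change \eqref{eq:hat} by $O(\delta)$, and Appendix \ref{app:sim} allows $\delta=2^{-10j}$ with $j=s^{O(1)}$. \qed

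\subsection{Proof of Corollary \ref{cor:iff}}
A harmonic network is an affine recurrence with a fixed matrix. A scan with $O(N)$-digit arithmetic evaluates it in polynomial size and depth $O(\log^2N)$, with the digits of the constants built into the circuit.

Otherwise, take the reduction of Corollary \ref{cor:hard} for the programming of Theorem \ref{thm:pot}. Since $T_a$ depends only on block $l$ of $a$, we may choose all reference points equal to $\bar a$ in the other blocks. Add idle wires and identity gates until $2^{-N}$ is far below the tolerance $2^{-s^c}$. Round the finitely many elements of $\Sigma$ to $N$ digits, which are again built into the circuit. By robustness the readout is still correct, and block $l$ stays in a fixed bounded set.

After the first two steps, the other blocks are held at a fixed point whose linearization preserves a norm. Their deviations $d_n$ in that norm obey $d_{n+1}\le d_n+Cd_n^2+C2^{-N}$, and so $d_n=O(N2^{-N})$. The promise thus holds for all sufficiently large fixed $R$. For such $R$, accuracy $1/R$ determines the sign of the readout. Circuits as in the statement would therefore place P in nonuniform NC. \qed

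\subsection{Proof of Theorem \ref{thm:ode}}
Let $\Omega$ be a ball with center $\bar a$ on which the Hessian is positive definite. Restrict to an irreducible block on which $U$ is not quadratic, holding the other blocks at $\bar a$ by a constant force. In this proof, $A_a=DF(a)$ and $Q_a=D^2F(a)$ on that block, and $w=(x,v)\in V$ is the deviation of position and velocity. Put
\[
f_a(w)=\big(v,\,F(a)-F(a+x)\big)=X_aw-\tfrac12(0,Q_a(x,x))+O(|w|^3),\qquad X_a=\begin{bmatrix}0&I\\-A_a&0\end{bmatrix}.
\]
A \emph{loop} is a smooth path $a(t)$ in $\Omega$ that equals $\bar a$ near both ends. Under the pulse $\bu=a''+F(a)$, the deviation solves $w'=f_{a(t)}(w)$. Each loop thus defines a map near $w=0$, and these maps form a semigroup. Let $\mathcal S$ and $J$ be the sets of their linear parts and their $2$-jets.

\emph{Linear parts.} A loop can move quickly to $a$, wait there, and return quickly. The first two variational equations depend continuously on their coefficients in $L^1$. Hence the $2$-jet of the flow of $f_a$, for any positive time, lies in $\overline J$. As $X_a$ is diagonalizable with imaginary eigenvalues, $G=\overline{\mathcal S}$ contains $e^{tX_a}$ for all real $t$. Conversely, each element of $\mathcal S$ is a limit of products of these. So $G$ is a connected closed group whose Lie algebra $\fg$ contains all $X_a$. By differentiation it also contains the matrices on the right of \eqref{eq:der}.

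Define $\K$ as in Step 1 of Proposition \ref{prop:lin}. The algebra generated by the $X_a$ contains $X_a^2=-\diag(A_a,A_a)$ and a nonzero difference $X_a-X_{a'}$. By simplicity of $\mathcal A$, it contains all lower left blocks with entries in $\mathcal A$. It then contains the upper right block of $X_a$, and so equals $\End_\K(V)$. Thus $\fh$ is irreducible and traceless, and Step 4 identifies $G$ as $\mathrm{SL}_\K(V)$ or $\mathrm{Sp}_\K(V,\omega)$. Step 5 applies to smooth finite-dimensional families of loops, with $Y=X_{\bar a}$ obtained by varying the duration of the constant loop. Hence $\mathcal S=G$.

\emph{Quadratic parts.} Along nearby trajectories, the variational equation has coefficients $X_{a(t)+x(t)}\in\fg$. The map of a loop therefore has its Jacobian in $G$ near $0$, and the proof of Proposition \ref{prop:jets} applies. Either (a) holds, or $\nu=-\id+\Gamma$ commutes with $J$.

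In the second case $\nu$ commutes with the jets of the flows of all $f_a$. Denote by a dot the derivative along $w'=X_aw$. Then
\[
\dot\Gamma_1=\Gamma_2,\qquad\dot\Gamma_2+A_a\Gamma_1=-Q_a(x,x).
\]
The reflection $\iota(x,v)=(x,-v)$ reverses these flows. As before, $\Gamma=\iota\Gamma\iota$, and so $\Gamma_1=\alpha(x,x)+\gamma(v,v)$. Writing $A=A_a$, the first equation gives $\Gamma_2=2\alpha(x,v)-2\gamma(Ax,v)$. This is independent of $a$, so $\gamma(B\,\cdot,\cdot)=0$ for $B\in\mathcal B$. The second equation at $x=0$ gives $\alpha(v,v)=\gamma(Av,v)-\frac12A\gamma(v,v)$, so $B\gamma=0$. At $v=0$ it gives
\[
Q_a(x,x)=\gamma(A^2x,x)-\gamma(Ax,Ax)-2A\gamma(Ax,x)+\tfrac12A^2\gamma(x,x).
\]
Lemma \ref{lem:sym} again yields a contradiction.

So (a) holds, and each letter is realized by one pulse as in \eqref{eq:hat}. Any state can be reached from rest by following a smooth path, which takes one more pulse. Appendix \ref{app:sim} now applies unchanged. \qed

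\subsection{A stack with nonlinear feedback}\label{app:exotic}
Let $A$ be a real $5\times5$ matrix with distinct eigenvalues in $(0,2)$, and let $e$ be a cyclic vector. Define a linear form $\phi$ by $\phi(A^ke)=0$ for $k\le3$ and $\phi(A^4e)=1$. Put $\gamma(x,x')=\phi(x)\phi(x')e$. Let $Q$ be the right side of \eqref{eq:Q}, and choose $F$ so that $g(\by)=A\by+\frac12Q(\by,\by)$. Assumption \ref{ass} holds near $0$.

We have $Q(A^2e,\cdot)=-\frac12\phi(\cdot)e$. A subspace invariant under all $A_a=A+Q(a,\cdot)$ is $A$-invariant, and so it either contains $e$ or lies in $\ker\phi$. In the first case it is $\R^5$. In the second it is $0$, because the matrix $(\phi(A^{i+k}e))_{i,k=0}^4$ is invertible. The network is thus a single nonlinear irreducible block.

Each $B=Q(a,\cdot)$ satisfies $Be=BAe=0$ and $\phi B=\phi AB=0$. Replacing $A$ by $A_a$ therefore leaves the right sides of \eqref{eq:ab} and \eqref{eq:Q} unchanged. Substituting \eqref{eq:ab} shows that \eqref{eq:comp}, and hence \eqref{eq:flat}, holds for all $a$. By the proof of Proposition \ref{prop:flat}, the network is one selective linear layer in polynomial coordinates.

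\end{document}
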